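# Limits to the evolution of noisy learning in games

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals who learn to play a game differ in how strongly they respond to payoffs. When this sensitivity is heritable, selection can stop increasing it at a finite value, even if sensitivity is costless. Here we ask how low that value can be. We consider monomorphic populations that learn by introspection dynamics, in symmetric $N$-player games in which players can affect their own payoff. Let $R$ be the range of payoffs, and let $\beta^*$ be the smallest sensitivity at which the selection gradient vanishes. For $2\times2$ games we prove $\beta^*R>2\sqrt2$, and this constant is optimal. For $N$ players and two strategies, the infimum of $\beta^*R$ is $(4+o(1))/\sqrt N$. This asymptotic value is reached by games in which no mutant, however different, can invade $\beta^*$. Additional strategies cannot change the order: $\beta^*R>1/(5\sqrt N)$ for any number of strategies. Thus there are large-group games in which selection maintains almost random decisions, and group size sets a tight limit on this effect.

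## Introduction

Learners do not always choose the better option. Stochastic models of learning describe such errors with a parameter $\beta$, called selection strength or payoff sensitivity [2–4]. At $\beta=0$ all decisions are random. As $\beta$ grows, unprofitable switches become rare.

Couto, Santos and Hilbe [1] let this parameter evolve. They find that selection does not always remove noise, because an erratic player can steer co-players towards outcomes that the player prefers. For non-degenerate $2\times2$ games, they show that sensitivity initially increases from zero, and they locate numerically where the increase ends. They also note that the advantage of noise might fade in larger groups, and they give three-player examples in which it persists.

These findings raise two questions. First, how much noise can selection maintain? A positive gradient at zero does not exclude games in which evolution halts arbitrarily close to zero. Second, how does the answer depend on the numbers of players and strategies?

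We answer these questions with lower bounds and matching examples. For each group size there is a threshold below which selection always favors higher sensitivity, however many strategies there are. The threshold has order $1/\sqrt N$. For two strategies we determine its leading constant, and for $2\times2$ games its exact value. To our knowledge, neither a bound that is uniform over games nor a family of games with $\beta^*R\to0$ was known before.

## Model and results

### A description of the two dynamics

We use the model of Ref. [1]. A group of $N\ge2$ players engages in a symmetric game with finitely many strategies. The *range* $R$ is the largest payoff minus the smallest. We call the game *non-degenerate* if some unilateral switch changes the payoff of the player who switches.

In the short run, players follow introspection dynamics [2,3]. At each step a random player considers a uniformly chosen alternative strategy. If the alternative would change that player's payoff from $\pi$ to $\pi'$, a player with sensitivity $\beta$ adopts it with probability
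$$\phi\big(\beta(\pi'-\pi)\big),\qquad \phi(z)=\frac1{1+\mathrm e^{-z}} .$$
Let $\Pi_x(y)$ be the stationary payoff of a mutant with sensitivity $y$ whose $N-1$ co-players have sensitivity $x$.

In the long run, sensitivities follow adaptive dynamics [5]. The invasion fitness and the selection gradient are
$$s_x(y)=\Pi_x(y)-\Pi_x(x),\qquad D(x)=\partial_y s_x(y)\big|_{y=x}.$$
Zeros of $D$ are *singular points*. We write $\beta^*$ for the smallest one, with $\beta^*=\infty$ if there is none. Non-degenerate games satisfy $D(0)>0$ (Theorem 4), so a monomorphic population that starts at zero moves towards $\beta^*$. Rescaling the payoffs leaves $\beta^*R$ unchanged.

We call $x$ *uninvadable* if $s_x(y)<0$ for all $y\ge0$ with $y\ne x$, and $\partial_y^2s_x(y)|_{y=x}<0$. This strengthens the local criterion for evolutionary stability used in Ref. [1]. All proofs are in **Materials and Methods**.

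### A sharp bound for 2×2 games

We begin with the games surveyed in Ref. [1].

**Theorem 1.** *Every non-degenerate symmetric $2\times2$ game satisfies $\beta^*R>2\sqrt2$. The constant cannot be increased.*

The bound is approached by stag-hunt games in which a player's payoff depends mostly on the co-player's choice. As an illustration, consider a switch that costs at least one third of the payoff range. At any singular point of a non-degenerate $2\times2$ game, players accept such a switch with probability below $0.29$.

### Beyond pairwise games

Larger groups permit much more noise. Consider a choice between a safe option and a gamble. The safe option **C** always pays
$$\frac13+\frac{2}{3\sqrt N}.$$
The gamble **D** pays $1$ if the number of co-players who choose **C** is divisible by three, and $0$ otherwise. For $N\ge4$ the range is $R=1$, and every switch changes the player's payoff by at least $1/3$.

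**Theorem 2.** *In this game $\beta^*=10/\sqrt N+O(1/N)$, and $\beta^*$ is uninvadable for all sufficiently large $N$.*

Hence the evolved learners accept a harmful switch with probability tending to $1/2$, although every decision has large stakes. Any mutant who learns more precisely earns less.

To gain some intuition, consider the selection gradient, which we show to satisfy
$$4N\,D\big(\xi/\sqrt N\big)=\frac49+\frac8{27}-\frac{2\xi}{27}+O(N^{-1/2})$$
for bounded $\xi$. The first term arises because a more sensitive player collects the small premium of the safe option more often. The second is the gain from timing the gamble. This gain is small because a decision becomes outdated as soon as any co-player switches. The third term is a loss. Co-players who pursue their own gambles tend to make the number of **C**-players divisible by three, which rewards a player who keeps gambling. Introspection ignores this response, and so it draws sensitive players to the safe option too often.

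The next result shows how far this example can be improved with two strategies.

**Theorem 3.** *(a) There is an absolute constant $C$ such that every non-degenerate symmetric $N$-player game with two strategies satisfies*
$$\beta^*R\ \ge\ \frac4{\sqrt N+C}.$$
*(b) For every $\varepsilon>0$ and all sufficiently large $N$, there is such a game in which $\beta^*$ is uninvadable and $\beta^*R\le(4+\varepsilon)/\sqrt N$.*

### Beyond two strategies

With three or more strategies, symmetric games need not have a potential, and learning can cycle. One might expect that a large strategy space gives players enough ways to influence each other to remove any lower bound. This is not the case.

**Theorem 4.** *In every non-degenerate symmetric $N$-player game with finitely many strategies,*
$$D(x)>0\qquad\text{whenever}\qquad 0\le xR\le\frac1{5\sqrt N}.$$

Together with Theorem 3, this shows that the infimum of $\beta^*R$ over all these games has order exactly $N^{-1/2}$.

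## Discussion

Weak selection is usually a modeling assumption. Our examples show that it can also be an evolutionary outcome, in the sense that $\beta^*R\to0$. Our bounds show that this requires growing groups. To obtain $\beta^*R\le\varepsilon$ one needs more than $1/(25\varepsilon^2)$ players. With two strategies, the required number is asymptotic to $16/\varepsilon^2$.

The closest earlier work is Ref. [1], which supplies the model and the mechanism of influencing co-players through noise. Szabó, Szolnoki and Vukov [6] had simulated the joint evolution of strategies and noise on lattices. Wolpert and coauthors [7] showed that players can gain by committing to a less rational persona. Exact results for multiplayer introspection dynamics are available for additive games [3,8]. In those games players do not react to one another, so the strategic effect studied here is absent. Square-root laws also occur in bounds on the average influence of one player in a group [9]. Our problem is different because the direct gain from sensitivity can be as small as the player's influence. The two have to be compared game by game.

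The results have limitations. They concern introspection dynamics and monomorphic residents. They show that branching cannot begin below the threshold, but they do not bound the sensitivities of subpopulations after branching. Our examples use payoffs that oscillate with the number of **C**-players. They identify what is possible, and need not be typical of social dilemmas. Finally, the best constant for three or more strategies remains open.

## Materials and Methods

We run the learning process in continuous time, which does not change its stationary distribution. Apart from the notation of the first subsection, symbols are local to each proof.

### An exact reduction for two strategies

Let $n=N-1$. Against $k$ co-players who choose **C**, let **D** pay $b_k$ and **C** pay $b_k+d_k$. Fix the resident sensitivity $x$ and put
$$p_k=\phi(xd_k),\quad q_k=1-p_k,\quad t_k=p_k-\tfrac12,\quad h_k=b_k+p_kd_k .$$
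Each player revises at rate one. A revising resident who faces $k$ **C**-players ends up with **C** with probability $p_k$.

The state is $(a,k)$, where $a=1$ if the focal player chooses **C** and $a=0$ otherwise. Among residents the chain is reversible, with stationary distribution
$$\mu(a,k)\propto\binom nk\exp\Big(x\sum_{j<k+a}d_j\Big).$$
Let $\nu_k=\mu(0,k)+\mu(1,k)$, and write $\nu(f)=\sum_k\nu_kf_k$. Then $\mu(1,k)=\nu_kp_k$ and
$$(n-k)\nu_kp_k=(k+1)\nu_{k+1}q_{k+1}.\tag{1}$$
Define
$$m_k=\nu_kp_kq_k,\qquad \theta_k=\frac{p_{k+1}}{p_{k+1}+q_k},\qquad \kappa_k=(n-k)\theta_km_k=(k+1)(1-\theta_k)m_{k+1}.$$
With $\Delta w_k=w_{k+1}-w_k$, let
$$(\mathcal Kw)_k=w_k-(n-k)\theta_k\Delta w_k+k(1-\theta_{k-1})\Delta w_{k-1}.\tag{2}$$
This operator fixes constants and is self-adjoint for $\langle f,g\rangle_m=\sum_km_kf_kg_k$. Moreover,
$$\langle w,\mathcal Kw\rangle_m=\sum_km_kw_k^2+\sum_k\kappa_k(\Delta w_k)^2 .$$
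For a sequence $w$, define $M[w]$ by
$$M[w]=tw-S,\qquad \Delta S_k=(\theta_k-\tfrac12)\Delta w_k,\qquad \nu(M[w])=0.\tag{3}$$
Finally, define the linear functional
$$\Lambda(f)=\langle\mathcal K^{-1}f,d\rangle_m+\nu\big(h\,M[\mathcal K^{-1}f]\big).$$

**Lemma.** *For a mutant $y$, put $e_k=(\phi(yd_k)-p_k)/(p_kq_k)$. There are sequences $w$ and $M=M[w]$ such that*
$$\mathcal Kw=(1+M)e,\qquad s_x(y)=\Lambda\big((1+M)e\big).$$
*Moreover, $D(x)=\Lambda(d)$.*

*Proof.* Write the stationary distribution with a focal mutant as $\mu(1+W)$, where $W(a,k)=M_k+(a-p_k)w_k$. Normalization gives $\nu(M)=0$.

The net probability flow from $(a,k)$ to $(a,k+1)$ is $-\mu(a,k)(n-k)p_{k+a}\Delta W(a,k)$. The flows for $a=0$ and $a=1$ sum to zero. Their coefficients are in the ratio $(1-\theta_k):\theta_k$, and $\Delta W(1,k)-\Delta W(0,k)=\Delta w_k$. Hence $\Delta W(0,k)=-\theta_k\Delta w_k$. This is Eq. (3), and it shows that the flow for $a=0$ equals $\kappa_k\Delta w_k$.

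The net flow from $(0,k)$ to $(1,k)$ is
$$\nu_k(1+M_k)\phi(yd_k)-\nu_kp_k(1+M_k+q_kw_k)=m_k\big((1+M_k)e_k-w_k\big).$$
Balance at $(0,k)$ therefore gives $\mathcal Kw=(1+M)e$. The change in payoff is
$$\sum_{a,k}\mu(a,k)W(a,k)(b_k+ad_k)=\langle w,d\rangle_m+\nu(hM).$$
As $y\to x$, we have $M\to0$ and $e/(y-x)\to d$. ∎

### Pairwise games: proof of Theorem 1

Let $n=1$, and write
$$\theta=\theta_0,\quad r=p_1-p_0,\quad \Delta=d_1-d_0,\quad \eta=h_1-h_0,\quad \bar d=d_0+\theta\Delta=\frac{q_0d_0+p_1d_1}{1+r}.$$
The solution of $\mathcal Kw=d$ has $\Delta w_0=\Delta/2$ and $(1-\theta)w_0+\theta w_1=\bar d$. Eq. (3) gives $\Delta M_0=r\bar d$, and Eq. (1) gives $m_0+m_1=\nu_0\nu_1(1-r^2)$. Therefore
$$\frac{D(x)}{\nu_0\nu_1}=(1-r^2)\Big(\bar d^{\,2}+\tfrac12\theta(1-\theta)\Delta^2\Big)+r\bar d\,\eta.\tag{4}$$
The first term is positive, so $D(0)>0$.

Suppose that $D(x)\le0$ for some $0<x\le2\sqrt2/R$. Rescale payoffs so that $x=1$ and $R\le2\sqrt2$. Eq. (4) forces $r\bar d\eta<0$. After exchanging the strategy labels if necessary, $\eta>0$. Since $r$ has the sign of $\Delta$, both $\bar d$ and $d_0=\bar d-\theta\Delta$ have the opposite sign. Put $u=|d_0|>0$ and $v=|d_1|$.

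*Case 1: $v\le u$.* We have
$$\theta(1-\theta)=\frac{p_1q_0}{(1+r)^2},\qquad 1-r\ge2\sqrt{p_0q_1},\qquad |r|=2\sqrt{p_0q_0p_1q_1}\,\sinh\frac{|\Delta|}2 .$$
The inequality of arithmetic and geometric means, applied in Eq. (4), yields
$$\eta\ge2\sqrt2\,\frac{|\Delta|/2}{\sinh(|\Delta|/2)}\ge2\sqrt2\,\frac u{\sinh u}.$$
Comparing power series gives $\sinh u-u\le\frac u3(\cosh u-1)$. Thus $1-u/\sinh u\le\frac u3\tanh\frac u2<\frac u3\phi(u)$. Now $h_0$ exceeds the smaller of $b_0$ and $b_0+d_0$ by $u\phi(u)$. Hence $R\ge\eta+u\phi(u)>2\sqrt2$, a contradiction.

*Case 2: $v>u$.* Here $\Delta$ has the sign of $d_1$. If $d_1>0$, then $(1+r)\bar d=v\phi(v)-u\phi(u)>0$, which is excluded. So $d_0=u$ and $d_1=-v$. Put $X=u\phi(-u)$ and $Y=v\phi(-v)$. Then $X>Y$, because $\bar d>0$. Eq. (4) gives $\eta\ge(1+1/|r|)G$, where
$$G=X-Y+\frac{(u+v)^2}{2uv}\,\frac{XY}{X-Y}\ \ge\ \frac{X^2+Y^2}{X-Y}.$$
Since $|r|<p_0$,
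$$R\ge b_1-b_0=\eta+u-X+Y>(2+\mathrm e^{-u})G+u-(X-Y).\tag{5}$$

The function $z\phi(-z)$ is log-concave, with maximum below $0.28$. Since $u<v$ and $X>Y$, the point $v$ lies on its decreasing branch. As $v\le2\sqrt2$, we obtain $0.157<Y<X<0.28$. On this region, both $(X^2+Y^2)/(X-Y)$ and $XY/(X-Y)$ decrease in $X$ and increase in $Y$. They therefore exceed $0.837$ and $0.357$, respectively.

If $v\le2.5$, then $Y>0.189$ and $G>1.2$. If $v\ge2.5u$, then $G>0.837+0.45\cdot0.357>0.99$. In either situation Eq. (5) gives $R>3\cdot0.99-0.123>2.84$. Otherwise $u>1$, and Eq. (5) gives $R>0.837(2+\mathrm e^{-1})+1-0.123>2.85$. Both conclusions contradict $R\le2\sqrt2$.

*Sharpness.* Take $b_0=0$, $b_1=1$, $d_0=-\varepsilon(\sqrt2+1)$ and $d_1=\varepsilon(\sqrt2-1)$. As $\varepsilon\downarrow0$, we have $R\to1$, and Eq. (4) gives $4D(x)/\varepsilon^2\to2-x/\sqrt2$ uniformly on bounded intervals. Hence $\beta^*R\to2\sqrt2$. ∎

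### Periodic games: proofs of Theorems 2 and 3(b)

Fix two sequences $b$ and $g$ of period $L$. Write $[f]$ for the average of a periodic sequence over one period. Assume that no $g_k$ is zero, and that
$$[g]=0,\qquad [g^3]<0,\qquad [\tanh(zg)]>0\ \text{ for }0<z\le\infty,\qquad c:=-[g(b+g/2)]>0 .$$
The partial sums $\Psi_k=\sum_{j<k}g_j$ are periodic. Put $\gamma=4([\Psi^2]-[\Psi]^2)>0$.

**Proposition.** *Fix $\alpha>0$ and let $d_k=g_k+\alpha/\sqrt N$. Uniformly for bounded $\xi\ge0$,*
$$4N\,D(\xi/\sqrt N)=\alpha^2+\gamma-\alpha c\,\xi+O(N^{-1/2}).$$
*Consequently $\beta^*=\frac{\alpha^2+\gamma}{\alpha c\sqrt N}+O(1/N)$. For large $N$, this point is uninvadable.*

*Proof.* Write $\epsilon=N^{-1/2}$ and $x=\xi\epsilon$. Constants may depend on $b$, $g$, $\alpha$ and the bound on $\xi$, but not on $N$ or $y$. We use the dual norms
$$\|f\|_+^2=\langle f,\mathcal Kf\rangle_m,\qquad \|f\|_-^2=\langle f,\mathcal K^{-1}f\rangle_m,$$
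which satisfy $\|f\|_-\le\|f\|_m\le\|f\|_+$.

*Step 1: comparison with independent players.* Let $\nu^0$ be the binomial distribution with $n$ trials and success probability $\bar p=\phi(x\alpha\epsilon)=\frac12+O(\epsilon^2)$. Let $-H_0$ generate the process that resamples each trial at rate one, and put $\mathcal K_0=I+H_0$. The spectral gap of $H_0$ is one. The ratios $\nu/\nu^0$ and $4m/\nu^0$ are periodic and equal $1+O(\epsilon)$. Comparing the quadratic forms term by term gives
$$4\|F\|_+^2=(1+O(\epsilon))\,\nu^0(F\mathcal K_0F).$$
By duality, with $\tilde f=4fm/\nu^0$,
$$4\|f\|_-^2=(1+O(\epsilon))\,\nu^0(\tilde f\,\mathcal K_0^{-1}\tilde f).\tag{6}$$

Let $\chi(\omega)=1-\bar p+\bar p\omega$. For $L$-th roots of unity $\omega$ and $\omega'$, independence and the formula $\mathcal K_0^{-1}=\int_0^\infty\mathrm e^{-s}\mathrm e^{-sH_0}ds$ give
$$\nu^0\big(\omega'^{\,k}\,\mathcal K_0^{-1}\omega^k\big)=\int_0^1\big(z\chi(\omega\omega')+(1-z)\chi(\omega)\chi(\omega')\big)^n\,dz .$$
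This is exponentially small unless $\omega\omega'=1$. If $\omega\omega'=1$ and $\omega\ne1$, it equals $1/(N\bar p(1-\bar p)|1-\omega|^2)$, up to an exponentially small error. Thus a real periodic sequence $f_k=\sum_\omega\hat f(\omega)\omega^k$ satisfies
$$\nu^0(f\mathcal K_0^{-1}f)=[f]^2+4\epsilon^2\sum_{\omega\ne1}\frac{|\hat f(\omega)|^2}{|1-\omega|^2}+O(\epsilon^4\|f\|_\infty^2).\tag{7}$$
Also, $\nu^0(f)-[f]$ is exponentially small. For periodic $f$ and arbitrary $F$, Eqs. (6) and (7) and Cauchy–Schwarz imply
$$\|f-[f]\|_-\le C\epsilon\|f\|_\infty,\qquad |\nu^0(fF)-[f]\nu^0(F)|\le C\epsilon\|f\|_\infty\|F\|_+ .\tag{8}$$

Next, $m_k/\nu^0_k$ is proportional to $\exp(x(\Psi_k+\Psi_{k+1})/2)/\cosh(xd_k/2)$. The sequence $g_k(\Psi_k+\Psi_{k+1})=\Psi_{k+1}^2-\Psi_k^2$ has average zero. Hence $[\tilde d]=\alpha\epsilon+O(\epsilon^2)$. Furthermore $\tilde d=g+O(\epsilon)$ and $\hat g(\omega)=(\omega-1)\hat\Psi(\omega)$. We conclude that
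$$4\langle d,1\rangle_m=\alpha\epsilon+O(\epsilon^2),\qquad 4\|d\|_-^2=(\alpha^2+\gamma)\epsilon^2+O(\epsilon^3).\tag{9}$$

*Step 2: the selection gradient.* Let $f$ be arbitrary and $w=\mathcal K^{-1}f$, so that $\|w\|_+=\|f\|_-$. In Eq. (3), both $t$ and $\theta-\frac12$ are $O(\epsilon)$. The spectral gap gives $\|S-\nu^0(S)\|_+\le C\epsilon\|f\|_-$, and hence
$$\|M[w]\|_m\le C\epsilon\|f\|_- .\tag{10}$$
Put $h^\circ=(h-\nu(h))\nu/\nu^0$, a bounded periodic sequence. Then
$$\nu(hM[w])=\nu^0(h^\circ tw)-\nu^0\big(h^\circ(S-\nu^0(S))\big).$$
By Eq. (8), this equals $[h^\circ t]\nu^0(w)+O(\epsilon^2\|f\|_-)$. Since $t=xg/4+O(\epsilon^2)$ and $h=b+g/2+O(\epsilon)$, we have $[h^\circ t]=-xc/4+O(\epsilon^2)$. Since $\langle w,1\rangle_m=\langle f,1\rangle_m$, we also have $\nu^0(w)=4\langle f,1\rangle_m+O(\epsilon\|f\|_-)$. Therefore
$$\Lambda(f)=\langle\mathcal K^{-1}f,d\rangle_m-xc\,\langle f,1\rangle_m+O(\epsilon^2\|f\|_-).\tag{11}$$
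Taking $f=d$ and using Eq. (9) proves the formulas for $D$ and $\beta^*$.

*Step 3: arbitrary mutants.* Now let $x=\beta^*$, so that $\Lambda(d)=0$. Eqs. (9) and (11) give $|\Lambda(f)|\le C\epsilon\|f\|_-$ for all $f$, and $\Lambda(1)=-\gamma\epsilon/(4\alpha)+O(\epsilon^2)$. By Eq. (8), periodic sequences thus satisfy
$$\Lambda(f)=-\frac{\gamma\epsilon}{4\alpha}[f]+O(\epsilon^2\|f\|_\infty).\tag{12}$$
The sequence $e$ in the Lemma is periodic, and bounded uniformly in $y$. Eq. (10) gives $\|M\|_m\le C\epsilon(\|e\|_-+\|M\|_m)$, so $\|M\|_m=O(\epsilon\|e\|_-)$ for large $N$. Hence
$$s_x(y)=\Lambda(e)+O(\epsilon^2\|e\|_\infty\|e\|_-).\tag{13}$$

First let $y\le y_0$, where $y_0$ is a small constant. We have
$$e_k=d_k\int_x^y\frac{\cosh^2(xd_k/2)}{\cosh^2(zd_k/2)}\,dz .$$
The integrand equals $1-\frac14d_k^2(z^2-x^2)(1+O(z^2+x^2))$. Therefore
$$e=(y-x)d+\zeta f,\qquad \zeta=(y-x)^2(y+2x),\qquad f=-g^3/12+O(y_0^2+\epsilon),$$
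where $f$ is periodic. Fix $y_0$ so small that $[f]$ is bounded below by a positive constant for large $N$. We have $\|e\|_\infty\le C|y-x|$ and $\|e\|_-\le C(\epsilon|y-x|+\zeta)$. Since $x$ has order $\epsilon$, their product is $O(\zeta)$. Eqs. (12) and (13) now give $s_x(y)\le-c'\epsilon\zeta$ for some $c'>0$. This excludes all mutants $y\le y_0$ and shows that the second derivative is negative.

For $y\ge y_0$, we have $e=2\tanh(yg/2)+O(\epsilon)$ uniformly, because $d_k=g_k(1+O(\epsilon))$. By assumption and compactness of $[y_0,\infty]$, the average $[e]$ is bounded below by a positive constant. Eqs. (12) and (13) again give $s_x(y)<0$. ∎

*Proof of Theorem 2.* Take $b=(1,0,0)$, $g=(-\frac23,\frac13,\frac13)$ and $\alpha=\frac23$. Then $[g^3]<0$, $c=1/9$ and $\gamma=8/27$. The remaining assumption follows from $2\tanh z>\tanh2z$ for $0<z\le\infty$. Finally, $(\alpha^2+\gamma)/(\alpha c)=10$. ∎

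*Proof of Theorem 3(b).* Let $0<\lambda<1$, and let one period of $g$ be
$$\lambda\,\big(\tfrac12,\tfrac12,-1,\ 1,-1,\ \dots,\ 1,-1\big).$$
Put $b_k=1$ if $g_k<0$, and $b_k=0$ otherwise. The pairs $(1,-1)$ cancel in $[g]$, $[g^3]$ and $[\tanh(zg)]$, so the assumptions on these averages hold as before. As $L\to\infty$, we have $\gamma\to\lambda^2$ and $c\to\lambda(1-\lambda)/2>0$.

Choose $\alpha=\sqrt\gamma$. For fixed $L$ and large $N$ the range is one, and $\beta^*\sqrt N\to2\sqrt\gamma/c$. This limit tends to $4/(1-\lambda)$ as $L\to\infty$. It suffices to choose first $\lambda$ small and then $L$ large. ∎

### The lower bound for two strategies: proof of Theorem 3(a)

By Theorem 4, which is proved independently below, we may assume that $N$ is large. Normalize payoffs to $[-\frac12,\frac12]$, so that $R=1$, and let $x\le4/\sqrt N$. All constants in this proof are absolute. Put
$$w=\mathcal K^{-1}d,\qquad \delta=\Delta w,\qquad E=\langle w,d\rangle_m=\|w\|_m^2+\sum_k\kappa_k\delta_k^2>0 .$$
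By the Lemma,
$$D(x)\ge E-\tfrac12\nu(|M|),\qquad M=\big(tw-\nu(tw)\big)-\big(S-\nu(S)\big).\tag{14}$$

*The main term.* Since $\theta_k=\frac12+O(x)$, the absolute row sums in Eq. (2) show that the spectrum of $\mathcal K$ lies in $[1,\lambda]$, where $\lambda=N+O(\sqrt N)$. In particular $\|d\|_m^2\le\lambda E$. The operator $(\mathcal K-1)(\lambda-\mathcal K)$ is positive semidefinite, so $\|d\|_m^2+\lambda\|w\|_m^2\le(\lambda+1)E$. This gives Kantorovich's inequality,
$$\|d\|_m\|w\|_m\le\frac{\lambda+1}{2\sqrt\lambda}E=\Big(\frac{\sqrt N}2+O(1)\Big)E .$$
Moreover $\nu_kt_k=m_k\sinh(xd_k)=xm_kd_k(1+O(x^2))$. It follows that
$$\nu(|tw|)\le x\Big(\frac{\sqrt N}2+O(1)\Big)E,\qquad |\nu(tw)|=O(xE).\tag{15}$$
It remains to show that $\nu(|S-\nu(S)|)=O(xE)$.

*A weighted Hardy inequality.* Let $\ell_k=\sqrt N+|k-n/2|$. We claim that every sequence $F$ satisfies
$$\nu(|F-\nu(F)|)\le C\sum_k\frac{\kappa_k}{\ell_k}|\Delta F_k| .\tag{16}$$
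Write $F$ as a sum of step functions. It then suffices to bound the smaller of $\sum_{j\le k}\nu_j$ and $\sum_{j>k}\nu_j$ by $C\kappa_k/\ell_k$.

By Eq. (1), $\nu_{j+1}/\nu_j=\frac{n-j}{j+1}(1+O(N^{-1/2}))$. Suppose $k\ge n/2+C_1\sqrt N$, with $C_1$ large. Then all ratios with $j\ge k$ are at most $1-\ell_k/N$. The upper tail is thus at most $N\nu_{k+1}/\ell_k\le C\kappa_k/\ell_k$. The lower tail is treated symmetrically. In the remaining central window the $\nu_k$ are comparable to each other. Together with the tail bounds, this gives $\nu_k\ge1/(C\sqrt N)$ there, so $\kappa_k/\ell_k$ is bounded below. This proves Eq. (16).

*The remainder.* Let $J=\{k:|k-n/2|\le n/4\}$. Put $U_k=\frac n4\delta_{k-1}\delta_k$ on $J$, and $U_k=0$ elsewhere. For $k\in J$, both $\kappa_{k-1}$ and $\kappa_k$ are comparable to $N\nu_k$. Hence $\nu(|U|)=O(E)$.

We apply Eq. (16) to $F=S+\frac x8U$. Because $\kappa_k\le N\min(m_k,m_{k+1})$, Cauchy–Schwarz gives, for every $f$,
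$$\sum_k\kappa_k|\delta_k|(|f_k|+|f_{k+1}|)\le2\sqrt{NE}\,\|f\|_m .\tag{17}$$
The definition of $\theta_k$ and Eq. (2) yield
$$\theta_k-\tfrac12=\tfrac x8(d_k+d_{k+1})+O\big(x^2(|d_k|+|d_{k+1}|)\big),$$
$$d_k=w_k-\tfrac n4(\delta_k-\delta_{k-1})+O\big(\ell_k(|\delta_k|+|\delta_{k-1}|)\big)\qquad(k\in J).$$
If $k,k+1\in J$, the terms containing $n/4$ cancel in $\Delta F_k$. What remains satisfies
$$|\Delta F_k|\le Cx\Big(|\delta_k|(|w_k|+|w_{k+1}|)+x|\delta_k|(|d_k|+|d_{k+1}|)+\ell_k(\delta_{k-1}^2+\delta_k^2+\delta_{k+1}^2)\Big).$$
The first two terms contribute $O(xE)$ to Eq. (16), by Eq. (17) and $\ell_k\ge\sqrt N$. So does the third, since $\kappa_{k-1}$, $\kappa_k$ and $\kappa_{k+1}$ are comparable.

For all other $k$ we have $\ell_k\ge n/4$ and
$$|\Delta F_k|\le Cx\big(|\delta_k|(|d_k|+|d_{k+1}|)+|U_k|+|U_{k+1}|\big).$$
These indices also contribute $O(xE)$, by Eq. (17) and $\nu(|U|)=O(E)$. Thus $\nu(|S-\nu(S)|)=O(xE)$. Eqs. (14) and (15) now give
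$$D(x)\ge E\Big(1-\frac x4(\sqrt N+C)\Big).\qquad∎$$

### Arbitrarily many strategies: proof of Theorem 4

Normalize to $R=1$, and assume $\tau:=x\sqrt N\le1/5$. Let $u_j(s)$ be player $j$'s payoff at the strategy profile $s$. Expectations $\mathbb E$, inner products and the norm $\|\cdot\|$ now refer to the uniform distribution on profiles.

Let $P_j$ average over player $j$'s strategy, and put $Q_j=I-P_j$ and $H=\sum_jQ_j$. The $Q_j$ are commuting orthogonal projections. On functions of mean zero, the spectrum of $H$ lies in $[1,N]$. Let $\nabla_jf(s,a)$ be the change in $f$ when player $j$ switches to $a$. With $a$ uniform,
$$\mathbb E_a[\nabla_jf\,\nabla_jg]=Q_jf\,Q_jg+P_j(Q_jf\,Q_jg).\tag{18}$$
Define
$$|\nabla f|^2=\sum_j\mathbb E_a(\nabla_jf)^2,\qquad \mathcal E(f)=\langle f,Hf\rangle=\tfrac12\mathbb E|\nabla f|^2,\qquad \|f\|_*=\|H^{-1/2}(f-\mathbb Ef)\| .$$
Put $\psi_j=Q_ju_j$. By symmetry, $D_0:=\|\psi_j\|_*^2$ does not depend on $j$. It is positive by non-degeneracy, and $\|\psi_j\|^2\le ND_0$.

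Since $2\phi(z)=1+\tanh(z/2)$, the resident generator is a multiple of $B-H$, where
$$Bf=\sum_j\mathbb E_a\big[\tanh(x\nabla_ju_j/2)\,\nabla_jf\big].$$
Let $B^0$ be the same operator with $\tanh z$ replaced by $z$. From $|\nabla_ju_j|\le1$ and $|\tanh z-z|\le|z|^3/3$ we obtain the pointwise bounds
$$|Bf|\le\tfrac\tau2|\nabla f|,\qquad |(B-B^0)f|\le T\,|\nabla f| .\tag{19}$$
Here $T=\frac{x^3}{24}\big(\sum_j\mathbb E_a(\nabla_ju_j)^2\big)^{1/2}$, and $\|T\|\le\frac{x^3}{24}\sqrt{2N^2D_0}\le\tau\sqrt{D_0}/600$.

The chain is irreducible, so the Poisson equation $(H-B)V=u_1-\Pi_x(x)$ has a solution. Put
$$F=HV,\qquad v_j=Q_jV,\qquad G=\max|\nabla V|,\qquad \Omega=\max F-\min F .$$
Since $\mathbb EF=0$, we have $|F|\le\Omega$.

*Step 1: a pointwise gradient bound.* We use a standard smoothing argument for product spaces (compare Ref. [10] for the cube). Fix $s$. Obtain $Y$ by independently keeping each coordinate with probability $z=\mathrm e^{-t}$, and resampling it uniformly otherwise. Let $\varphi_j(a)$ be the conditional mean of $F(Y)$ given $Y_j=a$. Then
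$$\nabla_j\mathrm e^{-tH}F=z\big(\varphi_j(a)-\varphi_j(s_j)\big),\qquad \operatorname{Var}\varphi_j(Y_j)\ge z(1-z)\,\mathbb E_a\big(\varphi_j(a)-\varphi_j(s_j)\big)^2 .$$
By Bessel's inequality, these variances sum to at most $\operatorname{Var}F(Y)\le\Omega^2/4$. Hence $|\nabla\mathrm e^{-tH}F|\le\frac\Omega2(\mathrm e^t-1)^{-1/2}$. Since $V-\mathbb EV=\int_0^\infty\mathrm e^{-tH}F\,dt$, we get $G\le\pi\Omega/2$. The Poisson equation and Eq. (19) give $\Omega\le1+\tau G$. Therefore $\Omega<1.46$ and $G<2.3$.

*Step 2: the response of the group.* We show that
$$\|BV\|_*\le0.63\sqrt{D_0}.\tag{20}$$
Let $\mathbb EZ=0$ and $\mathcal E(Z)\le1$, so that $\|Z\|\le1$. By Eq. (18) and Cauchy–Schwarz,
$$\langle Z,B^0V\rangle=\frac x2\sum_j\langle\psi_j,(Z+P_jZ)v_j\rangle\le\frac\tau2\sqrt{2D_0\Sigma},\qquad \Sigma:=\sum_j\big(\mathcal E(Zv_j)+\mathcal E((P_jZ)v_j)\big).$$
To bound $\Sigma$, we use the identity behind the classical ground-state transform,
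$$(f'v'-fv)^2=(f'^2v'-f^2v)(v'-v)+vv'(f'-f)^2 .$$
Average it over pairs of profiles that differ in one resampled coordinate. With $vv'\le(v^2+v'^2)/2$, this gives
$$\mathcal E(fv)\le\langle f^2v,Hv\rangle+\tfrac12\mathbb E\big[v^2|\nabla f|^2\big].\tag{21}$$
We apply Eq. (21) with $v=v_j$, once for $f=Z$ and once for $f=P_jZ$.

Jensen's inequality gives $|\nabla P_jZ|^2\le P_j|\nabla Z|^2$. By Eq. (18), the last terms in Eq. (21) therefore sum to at most $\frac12\mathbb E[|\nabla V|^2|\nabla Z|^2]\le G^2$.

For the other terms, put $r_j=(Z^2-(P_jZ)^2)v_j$. Using $Hv_j=Q_jF$, $P_jv_j=0$ and $\sum_jv_j=F$, we find that their sum equals
$$\Big\langle F,\ 2Z^2F-\sum_j(r_j+P_jr_j)\Big\rangle .$$
Since $r_j=(Q_jZ)(Z+P_jZ)v_j$, Cauchy–Schwarz and Eq. (18) give
$$\sum_j\mathbb E|r_j|\le\mathcal E(Z)^{1/2}\big(2\,\mathbb E[Z^2|\nabla V|^2]\big)^{1/2}\le\sqrt2\,G .$$
Altogether $\Sigma\le2\Omega^2+2\sqrt2\,\Omega G+G^2\le(\sqrt2+\pi/2)^2\Omega^2\le9\Omega^2$. With Eq. (19), we obtain
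$$\langle Z,BV\rangle\le\Big(\frac{3\tau\Omega}{\sqrt2}+\frac{\tau G}{600}\Big)\sqrt{D_0}\le0.63\sqrt{D_0},$$
which proves Eq. (20).

*Step 3: the stationary distribution.* Let $\rho$ be the stationary density of the residents relative to the uniform distribution. Put $\sigma=\|\rho-1\|$ and $f=H^{-1}(\rho-1)$. Then $\mathbb E|\nabla f|^2\le2\sigma^2$ and $\sum_j\mathcal E(Q_jf)=\sigma^2$. Hence
$$\mathbb E[B^0f]=x\sum_j\langle\psi_j,Q_jf\rangle\le\tau\sigma\sqrt{D_0}.$$
Stationarity and Eq. (19) imply
$$\sigma^2=\langle\rho,Hf\rangle=\mathbb E[Bf]+\langle\rho-1,Bf\rangle\le\Big(1+\frac{\sqrt2}{600}\Big)\tau\sigma\sqrt{D_0}+\frac{\tau\sigma^2}{\sqrt2}.$$
Thus $\sigma\le0.24\sqrt{D_0}$.

*Step 4: the selection gradient.* Let player 1 have sensitivity $y$. The resulting generator, applied to $V$, has stationary mean zero. Differentiating this identity at $y=x$ gives the usual perturbation formula for Markov chains [11],
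$$D(x)=\tfrac12\,\mathbb E\,\mathbb E_a\big[\rho\ \operatorname{sech}^2(x\nabla_1u_1/2)\ \nabla_1u_1\,\nabla_1V\big].$$
Replacing $\rho$ by $1$ changes the right side by at most $\sigma\|v_1\|/\sqrt2\le0.17\sqrt{D_0}\,\|v_1\|$. Then replacing $\operatorname{sech}^2$ by $1$ changes it by at most $\frac{x^2}4\|\psi_1\|\|v_1\|\le0.01\sqrt{D_0}\,\|v_1\|$. By Eq. (18), what remains is $\langle\psi_1,v_1\rangle$.

Applying $Q_1$ to the Poisson equation gives $v_1=H^{-1}(\psi_1+Q_1BV)$. The projection $Q_1$ does not increase $\|\cdot\|_*$. So Eq. (20) yields $\langle\psi_1,v_1\rangle\ge0.37D_0$ and $\|v_1\|\le1.63\sqrt{D_0}$. Therefore
$$D(x)\ge(0.37-0.18\cdot1.63)\,D_0>0.\qquad∎$$
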